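# On the Limits of Mixup-Type Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixup regularizes a model by training it on combinations of examples. Carratino et al. (2022) identified the penalties that it induces, and asked whether one can go the other way and design a cheap augmentation that emulates a given expensive regularizer. We determine how far this can go for linear models with Gaussian inputs. We allow arbitrary mixing weights, additive perturbations, relabelings, synthetic examples, extra features and convex losses. We show that whatever such a scheme learns, it learns because the targets are sparse. If it succeeds from $n$ real and $m$ augmented examples in dimension $d$, with outputs of comparable size on training and test points, then the targets can be approximated using $O(n\log N)$ atoms from a single dictionary of size $O(N)$, where $N\approx m+n+d$. Conversely, logistic regression with synthetic examples can emulate the $\ell_1$ penalty of any dictionary. For every distribution of targets, the two families of methods therefore have the same sample complexity up to a factor $\log^2N$. The main tool is a new geometric theorem: a convex set with a lifted description of size $m$ lies in a polytope with $O(m)$ vertices whose Gaussian width is larger by a factor of only $O(\log m)$.

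## 1 Introduction

Prior knowledge can enter a learning algorithm through a penalty on the model or through additional training examples, and the two routes are often related. Input noise acts like a Tikhonov penalty (Bishop, 1995), dropout acts like an adaptive version of it (Wager et al., 2013), and some Bayesian priors can be written as pseudo-observations (Bedrick et al., 1996). For least squares, broad families of augmentations can be analyzed as modified ridge estimators (Wu et al., 2020; Lin et al., 2024).

We focus on Mixup (Zhang et al., 2018) and its relatives. Carratino et al. (2022) showed that Mixup is empirical risk minimization on shrunken data with correlated input and output noise, and derived the penalties that this noise induces at second order; see also Zhang et al. (2021). They also showed that Mixup leaves linear least squares unchanged. Their closing question is whether their analysis can be reversed: given a costly regularizer, can one design a cheaper augmentation with the same effect?

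It is not enough to check which penalties can be written exactly as an augmented risk. An augmentation may have a different objective from a regularizer and still learn equally well. Extra features also give it considerable freedom, since they let synthetic examples encode the constraints of a linear program with auxiliary variables. We therefore ask which targets can be learned from few real examples by *some* augmentation of a given size. Our contributions are as follows.

- We show that a convex set described by $m$ low-dimensional constraints, with any number of auxiliary variables, fits in an $\ell_1$ ball with $O(m)$ atoms and nearly the same Gaussian width (Theorem 3).
- We deduce a lower bound for all Mixup-type schemes and all target distributions: learning from few examples forces sparsity in a small dictionary (Theorem 4).
- We construct an augmentation that matches this bound up to logarithmic factors (Theorem 5 and Corollary 6).
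- We work out consequences, including an abrupt threshold in the number of augmented examples (Corollaries 7 and 8, and Table 1).

| Targets in $\mathbb R^d$ | A suitable convex penalty | Best Mixup-type scheme of size $\mathrm{poly}(d)$ |
|---|---|---|
| $s$-sparse vectors | $O(s\log d)$ | $O(s\log d)$ |
| Rank-one square matrices | $O(\sqrt d)$ | $\Omega(d/\log^3d)$ |
| A known random list of $d^{\log d}$ vectors | $O(\log^2d)$ | $\Omega(d/\log^4d)$ |

*Table 1: Number of real examples needed, with $\gamma$ and $B$ constant in Definition 2.*

Section 2 defines the schemes that we study. Section 3 states the geometric theorem, and Section 4 applies it to learning. Section 5 covers earlier work, examples and limitations. All proofs are in the Appendix.

## 2 Notations and setting

**Notations.** We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $c,C$ for positive absolute constants. The Gaussian width of a bounded set $K\subset\mathbb R^d$ is $\omega(K)=\mathbb E\sup_{w\in K}\langle g,w\rangle$, where $g\sim\mathcal N(0,I_d)$. A *dictionary* $\mathcal A$ is a finite family of unit vectors, called atoms. Its $\ell_1$ norm is
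$$\|w\|_{\mathcal A}=\min\Big\{\sum_{a\in\mathcal A}|v_a|:\ w=\sum_{a\in\mathcal A}v_a\,a\Big\},$$
with value $+\infty$ outside the span of $\mathcal A$. By Maurey's sampling argument (Vershynin, 2018, Theorem 0.0.2), a vector with $\|w\|_{\mathcal A}\le\rho$ is within distance $\varepsilon$ of a combination of $O(\rho^2/\varepsilon^2)$ atoms. Thus $\rho^2$ plays the role of a sparsity level.

**Learning problem.** A target $w^\star$ is drawn from a distribution $\mu$ on the unit sphere of $\mathbb R^d$. The inputs $x_1,\dots,x_n$ are independent standard Gaussian vectors, independent of $w^\star$, and form the rows of $X$. The label vector $y\in\mathbb R^n$ is drawn from an arbitrary conditional law given $Xw^\star$. This includes linear regression, logistic classification and noiseless halfspaces.

We measure how well a dictionary describes the targets by its *coverage*
$$\operatorname{cov}_\mu(\mathcal A,\rho,\gamma)=\mu\big\{w^\star:\ \exists w,\ \|w\|=1,\ \|w\|_{\mathcal A}\le\rho,\ \langle w,w^\star\rangle\ge\gamma\big\}.$$

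**Mixup-type schemes.** Consider an augmented input
$$x'=\Big(\sum_{i=1}^nt_ix_i+\xi,\ \zeta\Big)\in\mathbb R^d\times\mathbb R^e. \tag{1}$$
Here $t$ holds mixing weights, $\xi$ is an additive perturbation, and $\zeta$ holds extra features, such as a constant for the intercept. Taking $t=0$ gives a synthetic example. For a linear model $(w,v)$ and a convex loss $\ell$, this example with label $y'$ contributes
$$\ell\big(y',\langle t,Xw\rangle+\langle\xi,w\rangle+\langle\zeta,v\rangle\big)$$
to the risk. The following definition covers all sums of such terms with nonnegative weights.

**Definition 1.** A *scheme of size $m$* uses $y$ and an independent random seed to choose an integer $e\ge0$, linear maps $L_j:\mathbb R^n\times\mathbb R^d\times\mathbb R^e\to\mathbb R^2$ and convex functions $\varphi_j:\mathbb R^2\to\mathbb R$, for $j\in[m]$. It then solves
$$\min_{w,v}\ \Phi(Xw,w,v),\qquad \Phi(u,w,v)=\sum_{j=1}^m\varphi_j\big(L_j(u,w,v)\big). \tag{2}$$

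A scheme may be designed with full knowledge of $\mu$ and of the label model. There is no bound on its weights, its moments or its number of extra features. We assume that the quantities it defines are measurable.

The exact Mixup risk is a scheme of size $n^2$, with one term for each pair:
$$\varphi_{ij}(u_i,u_j)=n^{-2}\,\mathbb E_\lambda\,\ell\big(\lambda y_i+(1-\lambda)y_j,\ \lambda u_i+(1-\lambda)u_j\big).$$
The shrunken and perturbed inputs in Theorem 1 of Carratino et al. (2022) have the form (1). Their test-time rescaling changes only the intercept of a linear model, so it does not affect what follows. Label smoothing and label-dependent pairing are also covered, and weight decay costs $d$ further terms.

**Definition 2.** Let $\gamma\in(0,1]$ and $B\ge1$. A scheme *$(\gamma,B)$-succeeds* if the minimum in (2) is attained, all minimizers have the same component $\hat w\ne0$, and $\bar w=\hat w/\|\hat w\|$ satisfies
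$$\langle\bar w,w^\star\rangle\ge\gamma,\qquad \|X\bar w\|\le B\sqrt n .$$

Uniqueness prevents a tie-breaking rule from doing the learning. The last condition says that the root mean square output on the training inputs is at most $B$ times its value on fresh inputs. In regression, for instance, it holds with $B=\max(1,4\|y\|/\sqrt n)$ whenever $\|\hat w-w^\star\|\le1/2$ and $\hat w$ fits the training set at least as well as zero does. Section 4 also gives a bound without this condition.

## 3 Small convex programs as $\ell_1$ balls

The sublevel sets of (2) are described by few constraints, each involving few linear forms. In the spirit of Yannakakis (1991) and Gouveia et al. (2013), we say that $K\subset\mathbb R^d$ has an *$(m,q)$-lift* if
$$K=\{Tz:\ z\in Z,\ L_jz\in C_j\text{ for all }j\in[m]\},$$
where $Z$ is a finite-dimensional vector space, $T:Z\to\mathbb R^d$ and $L_j:Z\to\mathbb R^q$ are linear, and the sets $C_j\subset\mathbb R^q$ are convex. A polytope of extension complexity $m$ has an $(m,1)$-lift, although it may have exponentially many vertices and facets. The next result shows that this additional complexity does little to reduce Gaussian width.

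**Theorem 3.** *Let $K\subset\mathbb R^d$ be nonempty and bounded, with an $(m,q)$-lift. There is a dictionary $\mathcal A$ with at most $qm$ atoms such that*
$$\|w-w'\|_{\mathcal A}\le 8\sqrt{q(q+\log m)}\ \omega(K)\qquad\text{for all }w,w'\in K .$$

An $\ell_1$ ball of radius $\rho$ with $qm$ atoms has width at most $\rho\sqrt{2\log(2qm)}$. For fixed $q$, the set $K$ is therefore contained in a polytope with $O(m)$ vertices and width $O(\log 2m)\,\omega(K)$.

The proof uses duality. We look for the cheapest way of distributing the map $T$ among the $m$ constraints. If every way is expensive, the dual solution provides a large Gaussian perturbation that respects all the constraints at once, and this forces $K$ to be wide.

## 4 The regularization power of Mixup-type schemes

We now state the lower bound. Throughout, $N=m+n+d+1$.

**Theorem 4.** *Let $\mu$ and the label model be arbitrary, and let $\delta\in(0,1)$. If a scheme of size $m$ $(\gamma,B)$-succeeds from $n$ examples with probability $p$, then there is a deterministic dictionary $\mathcal A$ with at most $4N$ atoms such that*
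$$\operatorname{cov}_\mu(\mathcal A,\rho,\gamma)\ge p-\delta,\qquad \rho^2=CB\big(n+\log(1/\delta)\big)\log N .$$

The correlation $\gamma$ is preserved exactly, so the theorem applies to weak learning as well as to exact recovery.

For the converse we need only binary labels. Suppose that the $y_i\in\{0,1\}$ are conditionally independent, with $\mathbb P(y_i=1\mid X,w^\star)=h(\langle w^\star,x_i\rangle)$, and that
$$\beta=\mathbb E_{g\sim\mathcal N(0,1)}\big[(2h(g)-1)g\big]>0 .$$
Given $\mathcal A$, let $\mathcal A'$ be $\mathcal A$ together with the standard basis. Consider the $\ell_1$ estimator
$$\hat w=\arg\min_w\ \tfrac12\|w\|^2-\langle \hat z,w\rangle+\lambda\|w\|_{\mathcal A'},\qquad \hat z=\frac1{\beta n}\sum_{i=1}^n(2y_i-1)x_i . \tag{3}$$
Estimators of this kind and their analysis are standard (Plan and Vershynin, 2013; Zhang et al., 2014). What we need is that (3) can be emulated by augmentation alone.

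**Theorem 5.** *Let $\mathcal A$ have $M$ atoms and $\operatorname{cov}_\mu(\mathcal A,\rho,\gamma)\ge p>0$. Let $\varepsilon\in(0,\gamma)$, $\delta\in(0,1)$ and*
$$n\ge \frac{C\rho^2}{\beta^2\varepsilon^2}\log\frac{M+d}{\delta}.$$
*For a suitable $\lambda$, the estimator (3) $(\gamma-\varepsilon,3)$-succeeds with probability at least $p-\delta$. So does an unpenalized weighted logistic regression with $M$ extra features, trained on the $n$ rescaled real examples and $M+2d$ fixed synthetic examples with label $1/2$.*

Applying Theorem 5 to the dictionary of Theorem 4 gives the equivalence.

**Corollary 6.** *Suppose that a scheme of size $m$ $(\gamma,B)$-succeeds from $n$ examples with probability $p>2\delta$. Then an estimator (3) with at most $5N$ atoms $(\gamma-\varepsilon,3)$-succeeds with probability at least $p-2\delta$ from*
$$n'=\Big\lceil\frac{CB}{\beta^2\varepsilon^2}\,\big(n+\log(1/\delta)\big)\log^2\frac N\delta\Big\rceil$$
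*binary examples.*

This answers the question of Carratino et al. (2022) in our setting. Up to logarithmic factors, the statistical benefit of a regularizer can be obtained by a Mixup-type scheme of polynomial size exactly when it can be obtained by an $\ell_1$ penalty with polynomially many atoms.

A weaker conclusion holds with no condition on the training outputs. For $n\le d$ we have $\|X\|_{\rm op}\le3\sqrt d$ except with probability $e^{-d/2}$, so we may always take $B=3\sqrt{d/n}$. For fixed $\beta,\varepsilon,\delta$, Corollary 6 then gives $n'=O(\sqrt{nd}\,\log^2N)$. If any scheme of polynomial size learns from polynomially fewer than $d$ examples, so does an $\ell_1$ estimator of polynomial size.

## 5 Discussion and examples

**Comparison with related work.** The analyses of augmentation cited in the introduction start from given transformations and compute their effect. Theorem 4 applies to all schemes of the form (2) at once.

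In linear inverse problems, Chandrasekaran et al. (2012) showed that sparsity with respect to a set of atoms leads to recovery from a number of samples governed by a Gaussian width. Theorem 4 is a converse for small convex programs. Oymak et al. (2015) proved lower bounds for combinations of given norms. Traonmilin et al. (2021) studied the best convex regularizer for a given model, without a constraint on its size.

The closest results to Theorem 3 concern one particular set. Fawzi (2021) proved that a polytope containing the $s\times s$ density matrices, with at most twice their Gaussian width, has extension complexity $\exp(\Omega(s^{1/3}))$. Song and Parrilo (2023) extended this to products of small semidefinite cones. Fawzi tests a slack factorization against a Gaussian linear function, and our perturbation step descends from that idea. The new point is that, combined with a minimax argument, it describes *every* set with a small lift, using a number of atoms linear in the size of the lift.

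Talagrand (1987) showed that any bounded set lies in the convex hull of a sequence whose norms certify its Gaussian width, but with no bound on the length of that sequence in terms of a lift. Duality between factorizations and Gaussian noise also appears in differential privacy (Nikolov et al., 2013). The passage from learning to width in Theorem 4 builds on Gordon's (1985) comparison inequality.

**A threshold in the amount of augmentation.** Because the number of atoms is linear in $N$, we can locate up to a logarithm the size at which augmentation starts to help.

**Corollary 7.** *Let $d\ge C/\gamma^2$ and $M\ge2$. Let $\mu$ be uniform on a list of $M$ independent uniformly random unit vectors. With probability at least $1-e^{-M}$ over the list, every scheme with $N\le c\gamma^2M/\log d$ that $(\gamma,B)$-succeeds with probability at least $1/2$ has*
$$n\ge\frac{c\gamma^2d}{B\log^2M}.$$

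The scheme is allowed to know the list. In contrast, Theorem 5 with the list as dictionary and $\rho=1$ shows that $M+2d$ synthetic examples reduce the sample size to $O(\log(M+d))$. For $M\ge d^2$, the number of real examples needed thus falls from $\Omega(d/\log^2M)$ to $O(\log M)$ while the size grows by a factor $O(\log d)$. Counting the parameters of the scheme would not give this threshold, since $m$ examples with extra features already carry about $m^2$ real parameters.

**Targets with no preferred direction.** A moment bound is enough to rule out every small dictionary.

**Corollary 8.** *Let $k$ be the least even integer with $k\ge\log(4N)$. Suppose that $\mathbb E\langle a,w^\star\rangle^k\le(\Lambda/\sqrt d)^k$ for every unit vector $a$. Then a scheme that $(\gamma,B)$-succeeds with probability at least $1/2$ has*
$$n\ge\frac{c\gamma^2d}{B\Lambda^2\log N}.$$
*One may take $\Lambda=\sqrt k$ if $\sqrt d\,w^\star$ has $k$-wise independent uniform signs as coordinates. One may take $\Lambda=k$ if $d=s^2$ and $w^\star$ is the outer product of two independent uniform unit vectors of $\mathbb R^s$.*

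In the second case, nuclear norm minimization needs only $O(\sqrt d)$ noiseless examples (Chandrasekaran et al., 2012). It is therefore a natural regularizer whose benefit no scheme of polynomial size can reproduce. We include this case as an illustration. Its exponent of $\log N$ corresponds to the one in Fawzi's bound, and we do not claim that it is optimal.

**Scope.** Some restriction on the use of $X$ is necessary. An augmentation with unrestricted access to the data could compute any estimator $w_0$ and then impose $\|w-w_0\|^2$ with $d$ terms. Definition 1 allows the inputs to be mixed and perturbed. It does not cover coordinate masks, geometric transformations, or mixing weights computed from $X$.

Our results concern exact minimizers, linear models and Gaussian inputs. A known nonsingular covariance can be removed by whitening. Theorem 4 asserts that a dictionary exists and gives no efficient way to find it. We do not know whether the factors $B$ and $\log^2N$ in Corollary 6 can be reduced.

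## 6 Conclusions

We have characterized, up to logarithmic factors, what can be gained by designing the mixing and the noise in Mixup-type training of linear models. These schemes can exploit sparsity in any dictionary that they are large enough to list, and they can exploit essentially nothing else. The reason is geometric: lifted convex descriptions are no better than short lists of vertices at achieving small Gaussian width. It would be interesting to know which further structures become accessible once the augmentation can transform coordinates or the model can learn its features.

# Appendix

## A Proofs

### A.1 Gaussian tools

If $f$ is $D$-Lipschitz and $g$ is standard Gaussian, then $\operatorname{Var}f(g)\le D^2$. Moreover, each of the events $\pm(f(g)-\mathbb Ef(g))>Dt$ has probability at most $e^{-t^2/2}$. We also use the following standard consequence of Gaussian comparison.

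**Lemma 9.** *Let $G\in\mathbb R^{k\times d}$ be standard Gaussian, and let $K$ be a nonempty compact subset of the unit ball. Each of the following holds with probability at least $1-e^{-t^2/2}$:*
$$\min_{\|z\|=1}\max_{w\in K}\langle z,Gw\rangle\ge\omega(K)-\sqrt k-t,\qquad \max_{w\in K}\|Gw\|\le\omega(K)+\sqrt k+t .$$

*Proof.* Compare $\langle z,Gw\rangle$ with $\langle g,w\rangle+\langle g',z\rangle$, where $g,g'$ are independent standard Gaussian vectors. For unit $z,z'$ and $w,w'\in K$,
$$\|zw^\top-z'w'^\top\|_F^2=\|w-w'\|^2+\langle w,w'\rangle\|z-z'\|^2\le\|w-w'\|^2+\|z-z'\|^2,$$
with equality when $z=z'$. Under these conditions on the increments, Gordon's inequality says that the expected min-max of the first process is at least that of the second. The Sudakov–Fernique inequality says that its expected maximum is at most that of the second (Gordon, 1985; Vershynin, 2018, Section 7.2). Both quantities are 1-Lipschitz in $G$, so concentration finishes the proof. ∎

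### A.2 Proof of Theorem 3

Let $Q=\{z:L_jz\in C_j\text{ for all }j\}$, so that $K=TQ$, and let $L=(L_1,\dots,L_m):Z\to\mathbb R^{qm}$. The set $Q$ is invariant under translation by $\ker L$, and $K$ is bounded. Hence $\ker L\subset\ker T$, and the affine space
$$\mathcal V=\Big\{V=(V_1,\dots,V_m)\in\mathbb R^{d\times qm}:\ \sum_jV_jL_j=T\Big\}$$
is nonempty. Fix a nonempty finite set $S\subset Q$ and put
$$\nu=\inf_{V\in\mathcal V}\ \max_{z,z'\in S}\ \sum_{j=1}^m\|V_jL_j(z-z')\| .$$
We first show that
$$\nu\le8\sqrt{q+\log m}\ \omega(K). \tag{4}$$

**Step 1: duality.** Let $\mathcal D\subset\mathbb R^{qm\times d}$ be the convex hull of the matrices with blocks
$$A_j=L_j(z-z')\,u_j^\top,\qquad z,z'\in S,\quad \|u_1\|,\dots,\|u_m\|\le1 .$$
This set is compact, and the maximum in the definition of $\nu$ equals $\max_{A\in\mathcal D}\operatorname{tr}(VA)$. The minimax theorem applies to a bilinear function on two convex sets, one of which is compact (Sion, 1958). It gives $A\in\mathcal D$ with
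$$\nu=\inf_{V\in\mathcal V}\operatorname{tr}(VA).$$
This infimum is finite, so $\operatorname{tr}(UA)=0$ whenever $UL=0$. Taking $U$ of rank one shows that the columns of $A$ lie in the range of $L$. Thus $A=LR$ for a linear map $R:\mathbb R^d\to Z$, and
$$\nu=\operatorname{tr}(TR)=\mathbb E\langle g,TRg\rangle,\qquad g\sim\mathcal N(0,I_d). \tag{5}$$

**Step 2: a feasible perturbation.** Since $A\in\mathcal D$, there is a finitely supported random tuple $(z,z',u_1,\dots,u_m)$, with expectation denoted $\mathbb E'$, such that
$$A_j=\mathbb E'\big[L_j(z-z')u_j^\top\big]\qquad\text{for all }j.$$
Let $\bar z=\mathbb E'(z+z')/2$. Let $P_j$ be the orthogonal projection onto the row space of $A_j$. It has rank at most $q$, and $A_j=A_jP_j$. Define
$$\sigma(g)=\max_j\|P_jg\|,\qquad H(g)=\sup_{w,w'\in K}\langle g,w-w'\rangle .$$

If $\sigma(g)>0$, then $t_j=\langle u_j,P_jg\rangle/\sigma(g)$ lies in $[-1,1]$, and
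$$L_j\Big(\bar z\pm\frac{Rg}{2\sigma(g)}\Big)=\mathbb E'\Big[\frac{1\pm t_j}2\,L_jz+\frac{1\mp t_j}2\,L_jz'\Big]\in C_j .$$
The convex combination differs from one constraint to the next, but every constraint is satisfied. Both points $\bar z\pm Rg/(2\sigma(g))$ therefore belong to $Q$, which gives
$$\langle g,TRg\rangle\le\sigma(g)H(g). \tag{6}$$
If $\sigma(g)=0$, then $LRg=0$, so $TRg=0$ and (6) still holds.

**Step 3: moments.** We have $\mathbb Ee^{\sigma(g)^2/4}\le m2^{q/2}$. By Jensen's inequality, $\mathbb E\sigma(g)^2\le4(q+\log m)$.

Next, $\mathbb EH=2\omega(K)$, and $H$ is Lipschitz with constant $\operatorname{diam}K$. Since $H(g)\ge|\langle g,w-w'\rangle|$ for all $w,w'\in K$, we have $\operatorname{diam}K\le\sqrt{\pi/2}\,\mathbb EH$. Hence
$$\mathbb EH^2\le(1+\pi/2)(\mathbb EH)^2\le16\,\omega(K)^2 .$$
Now (4) follows from (5), (6) and the Cauchy–Schwarz inequality.

**Step 4: the dictionary.** Let $\rho$ be the bound in the theorem, and let $\eta>0$. Choose $V\in\mathcal V$ within $\eta/\sqrt q$ of the infimum defining $\nu$. Take as atoms an orthonormal basis of the range of each $V_j$, and add arbitrary unit vectors to get exactly $qm$ atoms. For $z,z'\in S$,
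$$\|Tz-Tz'\|_{\mathcal A}\le\sqrt q\sum_j\|V_jL_j(z-z')\|\le\rho+\eta .$$

For each pair $(S,\eta)$, the $qm$-tuples of unit vectors for which $\|Tz-Tz'\|_{\mathcal A}\le\rho+\eta$ on $S\times S$ thus form a nonempty closed subset of a compact space. These subsets have the finite intersection property. Any tuple in their common intersection proves the theorem. ∎

### A.3 Proof of Theorem 4

We may assume $p>\delta$. Put
$$\Delta=\sqrt{n+1}+\sqrt{2\log(4/\delta)},\qquad\tau=B^{-1/2}\le1 .$$
We construct a deterministic convex set that often contains $\bar w$, has small width, and has a small lift.

**Step 1: splitting the inputs.** Take independent $w^\star\sim\mu$, $s\sim\mathcal N(0,I_n)$, and standard Gaussian matrices $G_0,G_1\in\mathbb R^{n\times d}$. Define
$$X_0=\sqrt{1-\tau^2}\,G_0,\qquad G=X_0+\tau G_1,\qquad G'=\sqrt{1-\tau^2}\,G_1-\tau G_0,$$
$$b=s-Gw^\star,\qquad X=G+b\,w^{\star\top}.$$
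Given $w^\star$, the matrix $X$ is standard Gaussian and $Xw^\star=s$. Generate $y$ from $s$, and then $\Phi$ from $y$, using fresh randomness. This reproduces the joint law of Section 2. Moreover,
$$X-X_0=\tau G_1+b\,w^{\star\top}=\tau^2G+\tau\sqrt{1-\tau^2}\,G'+b\,w^{\star\top}. \tag{7}$$

Let $\mathcal G$ be the event that the scheme succeeds, $\|b\|\le2\Delta$ and $\|G'\bar w\|\le\Delta$. We have $b\sim\mathcal N(0,2I_n)$. The matrix $G'$ is standard Gaussian and independent of $(w^\star,s,G,\Phi)$, which determines both success and $\bar w$. Concentration therefore gives $\mathbb P(\mathcal G)\ge p-\delta/2$.

On $\mathcal G$ we have $\|G\bar w\|\le\|X\bar w\|+\|b\|\le(B+2)\Delta$. By (7),
$$\|(X-X_0)\bar w\|\le\tau^2(B+2)\Delta+\Delta+2\Delta\le6\Delta. \tag{8}$$

Fix a value of $(s,\Phi,G_0)$ for which the conditional probability of $\mathcal G$ is at least $p-\delta/2$. From now on all probabilities are conditional on this value. Thus $\Phi$ and $X_0$ are deterministic, while $w^\star$ and $G_1$ are still independent, with their original laws.

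**Step 2: choosing a level.** Let $F$ be the optimal value of (2), which is finite on $\mathcal G$. Since $\mathbb P(\mathcal G)>\delta/2$, the number
$$r=\sup\{t:\ \mathbb P(\mathcal G,\ F\ge t)\ge\delta/2\}$$
is finite. By continuity of measure,
$$\mathbb P(\mathcal G,\ F\ge r)\ge\delta/2,\qquad \mathbb P(\mathcal G,\ F\le r)\ge p-\delta. \tag{9}$$

Let $Q$ be the set of pairs $(u,w)$ such that, for some $\kappa>0$ and some $v$,
$$\Phi\big((u,w,v)/\kappa\big)\le r,\qquad\|w\|\le1,\qquad\|u-X_0w\|\le6\Delta .$$
This set is convex. Let $K$ be its projection on $w$. On $\mathcal G\cap\{F\le r\}$, inequality (8) shows that $(X\bar w,\bar w)\in Q$, with $\kappa=1/\|\hat w\|$. Hence
$$\mu\big\{w^\star:\ \exists w\in K,\ \|w\|=1,\ \langle w,w^\star\rangle\ge\gamma\big\}\ge p-\delta. \tag{10}$$

**Step 3: the width of $K$ is at most $9\Delta/\tau$.** Suppose not. Then there is a polytope $Q_0\subset Q$ whose projection $K_0$ has $\omega(K_0)>9\Delta/\tau$. Append an independent standard Gaussian row $g^\top$ to $G_1$, and call the result $\tilde G$. By Lemma 9, with probability at least $1-\delta/4$,
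$$\max_{w\in K_0}\langle z,\tau\tilde Gw\rangle>8\Delta\qquad\text{for every unit }z\in\mathbb R^{n+1}. \tag{11}$$
By (9), there is an outcome at which $\mathcal G$, $F\ge r$ and (11) all hold. At this outcome consider the linear map
$$\Gamma(u,w)=\big(Xw-u,\ \tau\langle g,w\rangle\big)=\tau\tilde Gw+\big(X_0w-u+\langle w^\star,w\rangle b,\ 0\big),$$
where we used (7). On $Q_0$ the last vector has norm at most $8\Delta$. By (11), the support function of the polytope $\Gamma(Q_0)$ is positive in every direction, so this polytope contains a neighborhood of the origin.

In particular, there are $(u_\pm,w_\pm)\in Q$ with
$$u_\pm=Xw_\pm,\qquad\langle g,w_+\rangle>0>\langle g,w_-\rangle .$$
After division by the corresponding $\kappa_\pm>0$, each gives a point at which the objective (2) is at most $r\le F$. Both points are minimizers, so $w_\pm=\kappa_\pm\hat w$. This contradicts the opposite signs of $\langle g,w_\pm\rangle$.

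**Step 4: $K$ has an $(N,4)$-lift.** Use the variables $(\kappa,u,w,v)$ together with $\alpha\in\mathbb R^m$, $\eta\in\mathbb R^d$ and $\eta'\in\mathbb R^n$. Impose the following constraints.

- For each $j\in[m]$, require $\kappa>0$ and $\kappa\,\varphi_j(L_j(u,w,v)/\kappa)\le\alpha_j$. The perspective of a convex function is convex, so this is a convex condition on four linear forms.
- For each $k\in[d]$, require $w_k^2\le\eta_k$.
- For each $i\in[n]$, require $(u-X_0w)_i^2\le\eta'_i$.
- Require $\big(\sum_j\alpha_j-\kappa r,\ \sum_k\eta_k,\ \sum_i\eta'_i\big)\le(0,1,36\Delta^2)$ coordinatewise.

These are $N$ convex constraints, each on at most four linear forms, and the projection of their solution set on $w$ is $K$.

The set $K$ is nonempty by (10), and it is stable under multiplication by scalars in $(0,1]$. Its closure therefore contains $0$. Since the balls of $\|\cdot\|_{\mathcal A}$ are closed, Theorem 3 and Step 3 give a dictionary with at most $4N$ atoms such that
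$$\|w\|_{\mathcal A}\le144\,\Delta\sqrt{B(4+\log N)}\qquad\text{for all }w\in K .$$
Together with (10), this proves the theorem. ∎

### A.4 Proof of Theorem 5

**The $\ell_1$ estimator.** Note that $\beta\le1$, and that $\rho\ge1$ because $p>0$. Put
$$l=\log\frac{8(M+d)}\delta,\qquad\lambda=\frac{C_1}\beta\sqrt{\frac ln},$$
where $C_1\ge6$ is a large absolute constant. Given $w^\star$, the mean of $\hat z$ is $w^\star$. For a unit vector $a$, the variable $(2y_i-1)\langle a,x_i\rangle$ has the modulus of a standard Gaussian. The sub-Gaussian Hoeffding inequality and a union bound therefore give, with probability at least $1-\delta/4$,
$$\max_{a\in\mathcal A'}|\langle a,\hat z-w^\star\rangle|\le\lambda/2. \tag{12}$$

The set $U=\{w:\|w\|\le1,\ \|w\|_{\mathcal A'}\le2/\lambda\}$ has width at most $(2/\lambda)\sqrt{2l}\le\sqrt n/2$. For $C$ large, the assumption on $n$ gives $3\lambda\rho/2<\varepsilon$ and $n\ge8\log(4/\delta)$. By Lemma 9, with probability at least $1-\delta/4$,
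$$\max_{w\in U}\|Xw\|\le2\sqrt n. \tag{13}$$

Let $\mathcal E$ be the event that (12) and (13) hold and that $w^\star$ has a witness $w$ as in the definition of coverage. Then $\mathbb P(\mathcal E)\ge p-\delta/2$.

The function $J(w)=\langle\hat z,w\rangle-\lambda\|w\|_{\mathcal A'}$ is positively homogeneous. On $\mathcal E$, the witness satisfies $J(w)\ge\gamma-3\lambda\rho/2>\gamma-\varepsilon>0$. Minimizing (3) along rays shows that its unique minimizer is nonzero, and that its direction $\bar w$ maximizes $J$ on the unit sphere. By (12),
$$\gamma-\varepsilon<J(\bar w)\le\langle w^\star,\bar w\rangle-\tfrac\lambda2\|\bar w\|_{\mathcal A'} .$$
It follows that $\bar w\in U$. Hence, on $\mathcal E$,
$$\langle w^\star,\bar w\rangle>\gamma-\varepsilon,\qquad\|X\bar w\|<3\sqrt n. \tag{14}$$

**Emulation by examples.** Let $A\in\mathbb R^{d\times M}$ have the atoms of $\mathcal A$ as columns. Minimizing
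$$F_\infty(w,v)=\tfrac12\|w\|^2-\langle\hat z,w\rangle+\lambda\|v\|_1+\lambda\|w-Av\|_1$$
over $v$ gives the objective in (3). Let $\ell(y,t)=\log(1+e^t)-yt$ be the logistic loss, and define
$$\begin{aligned}F_R(w,v)={}&\frac{2R}{\beta n}\sum_{i=1}^n\ell\Big(y_i,\frac{\langle w,x_i\rangle}R\Big)+4R^2\sum_{k=1}^d\ell\Big(\frac12,\frac{w_k}R\Big)\\&+\frac{2\lambda}R\sum_{j=1}^M\ell\Big(\frac12,Rv_j\Big)+\frac{2\lambda}R\sum_{k=1}^d\ell\Big(\frac12,R(w-Av)_k\Big).\end{aligned}$$
This is a weighted logistic risk of the form stated in the theorem. It is strictly convex and coercive, so it has a unique minimizer. As $R\to\infty$, locally uniformly in $t$,
$$2R\big(\ell(y,\tfrac tR)-\log2\big)\to(1-2y)t,\qquad4R^2\big(\ell(\tfrac12,\tfrac tR)-\log2\big)\to\tfrac{t^2}2,\qquad\tfrac2R\,\ell(\tfrac12,Rt)\to|t| .$$
Up to additive constants, $F_R$ therefore converges locally uniformly to $F_\infty$.

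The functions $F_R$ are convex and $F_\infty$ is coercive. Hence the minimizers of $F_R$ stay bounded as $R\to\infty$, and accumulate only at minimizers of $F_\infty$. Their $w$-components thus converge to $\hat w$. The inequalities in (14) are strict, so on $\mathcal E$ the scheme $F_R$ succeeds for all sufficiently large $R$. By Fatou's lemma, some deterministic $R$ gives success probability at least $p-\delta$. ∎

### A.5 Proof of Corollary 7

For a small absolute constant $c_1$, put
$$D=\Big\lfloor\frac{c_1\gamma^2M}{\log d}\Big\rfloor\le M,\qquad\rho_0=\frac\gamma4\sqrt{\frac d{2\log(2M)}} .$$
With $c\le c_1/4$, the assumption on $N$ gives $4N\le D$, so we may assume $D\ge1$.

Fix a dictionary $\mathcal A$ with $D$ atoms, and let
$$f(x)=\max\{\langle x,w\rangle:\ \|w\|\le2,\ \|w\|_{\mathcal A}\le\rho_0\}.$$
This function is 2-Lipschitz. Its mean on the unit sphere is at most $\rho_0\sqrt{2\log(2D)/d}\le\gamma/4$. By concentration on the sphere and $d\ge C/\gamma^2$, a uniform unit vector has $f\ge\gamma/2$ with probability at most $e^{-c_2\gamma^2d}$, for an absolute constant $c_2$. The probability that at least $M/4$ vectors of the list have $f\ge\gamma/2$ is then at most $2^Me^{-c_2\gamma^2dM/4}$.

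The sphere has a $d^{-1/2}$-net with at most $(3\sqrt d)^d$ points. The number of $D$-tuples from this net is at most $e^{2c_1\gamma^2dM}$. Take $c_1\le c_2/16$ and $C$ large. A union bound shows that, with probability at least $1-e^{-M}$, no such tuple has $f\ge\gamma/2$ on a quarter of the list.

On this event, every dictionary with at most $D$ atoms has $\operatorname{cov}_\mu(\mathcal A,\rho_0,\gamma)<1/4$. Indeed, rounding its atoms to the net moves each witness by at most $\rho_0/\sqrt d\le\gamma/4$, so every covered target has $f\ge\gamma/2$ for the rounded dictionary.

Theorem 4 with $\delta=1/4$ now forces $CBn\log N\ge\rho_0^2$. Since $N\le M$, the result follows. ∎

### A.6 Proof of Corollary 8

Apply Theorem 4 with $\delta=1/4$. It gives a dictionary with at most $4N$ atoms, coverage at least $1/4$, and $\rho^2\le CBn\log N$. Every covered target satisfies $\max_{a\in\mathcal A}|\langle a,w^\star\rangle|\ge\gamma/\rho$. Hence
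$$\frac\gamma{4\rho}\le\mathbb E\max_{a\in\mathcal A}|\langle a,w^\star\rangle|\le(4N)^{1/k}\frac\Lambda{\sqrt d}\le\frac{e\Lambda}{\sqrt d},$$
which gives the bound on $n$.

For $k$-wise independent signs, the $k$-th moment of a linear form is the same as for independent signs. It is at most the Gaussian moment, so $\Lambda=\sqrt k$ is valid.

For a uniform unit vector $u\in\mathbb R^s$ and a fixed vector $z$, we have $\|\langle u,z\rangle\|_{L^k}\le\sqrt{k/s}\,\|z\|$. Let $u'$ be an independent copy of $u$, and let $A$ be a matrix with rows $A_i$ and $\|A\|_F=1$. Conditioning on $u'$, and then using the triangle inequality in $L^{k/2}$, gives
$$\|u^\top Au'\|_{L^k}^2\le\frac ks\Big\|\sum_i\langle A_i,u'\rangle^2\Big\|_{L^{k/2}}\le\frac{k^2}{s^2}=\frac{k^2}d .$$
Thus $\Lambda=k$ is valid for rank-one targets. ∎
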